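# Optimal Mixer Locality of Permutation-Symmetric Convolutional Quantum Ansätze

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SU($d$) Convolutional Quantum Alternating Ansatz of Zheng, Li, Liu, Strelchuk and Kondor acts on $n$ qudits with permutation symmetry. It alternates a problem Hamiltonian with $2(d-1)$-local mixers that are diagonal in the Schur basis. We study the least locality $k\ge2$ at which such diagonal mixers generate all unitaries on an SU($d$) irrep for every path-connected problem Hamiltonian. For fixed $d$, locality $k$ suffices in all irreps if and only if an interlacing form of the Prouhet–Tarry–Escott problem has no solution of degree $k$ and size below $d$. For $d\ge3$ the optimum therefore lies between $(\sqrt{8d-7}-1)/2$ and $d-1$, and it equals $d-1$ for $d\le11$ and $d=13$. For almost all Young diagrams with $n$ boxes, counted uniformly, the optimum is $n^{1/4}$ up to a factor $O(\sqrt{\log n})$, and for every diagram it is $O(n^{1/3})$. For $m$-local path-connected problem Hamiltonians, $(m+1)$-local mixers suffice for all $d$, while the worst case requires locality $\Omega(\sqrt m)$. Our method also shows that the class sums of cycles of length $O(n^{1/3})$ generate the center of $\mathbb C[S_n]$.

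## I. Introduction

Symmetry splits the Hilbert space of a variational quantum algorithm into sectors, and a good ansatz should reach every state of a sector using few-body interactions. Zheng, Li, Liu, Strelchuk and Kondor [1] gave a general design of this kind, the Convolutional Quantum Alternating Ansatz (CQA). Like the Quantum Approximate Optimization Algorithm [2], it alternates a problem Hamiltonian $H_P$ with commuting mixers. Its guarantee is uniform in the problem: the same mixers work for every $H_P$ whose graph of nonzero matrix elements in the sector is connected.

Schur–Weyl duality gives two versions of this design. Under SU($d$) symmetry, $S_n$-CQA uses pairwise products of Young–Jucys–Murphy (YJM) elements [3], which are 4-local for all $n$ and $d$. Under permutation symmetry, SU($d$)-CQA uses pairwise products of Cartan generators and Casimir operators of $\mathrm{SU}(2)\subset\cdots\subset\mathrm{SU}(d-1)$. These are $2(d-1)$-local [1, Sec. IV.A]. It is natural to ask whether this growth with $d$ can be avoided.

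Related work has mostly concerned particular gate sets. With SU($d$) symmetry, Marin classified the Lie algebra generated by transpositions [4], and Hulse, Liu and Marvian showed that 3-local gates are universal up to relative phases [5]. With permutation symmetry, controllability by one- and two-body Hamiltonians was proved for qubits [6, 7] and for three qutrits [8]. These results do not cover an arbitrary $H_P$ with diagonal mixers. The connectivity criteria of control theory [9] allow general $H_P$, but they need additional hypotheses such as distinct transition frequencies.

In this paper we determine how far the locality of SU($d$)-CQA can be lowered. In Section III we admit *all* $k$-local permutation-symmetric mixers that are diagonal in the Schur basis. For $k\ge2$, the uniform guarantee holds exactly when the Casimir operators of degree at most $k$ distinguish the basis states (Theorem 1). Otherwise some ground state is inaccessible from every basis state at every depth. Our lower bounds concern these diagonal mixers, which define CQA, and do not apply to arbitrary gate sets.

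In Section IV we identify this criterion with a form of the Prouhet–Tarry–Escott (PTE) problem on equal sums of like powers [10, 11]. For $d\ge3$ the locality of [1] can be halved, the halved value is optimal for $d\le11$ and $d=13$, and no bound independent of $d$ exists (Theorem 2). A second form of the PTE problem determines, within an additive constant, how nonlocal $H_P$ must be to defeat $k$-local mixers (Theorem 3).

We then bound the optimal locality in each irrep (Theorem 4). This is related to a question of Kemp and Ramgoolam [12], who asked how many cycle class sums are needed to distinguish all Young diagrams with $n$ boxes. Ben Geloun and Ramgoolam [13] conjectured the answer $O(n^{1/4})$, and assumed $O(n^\alpha)$ for some $\alpha<1/2$ in analyzing their projector detection algorithm. We prove their assumption with $\alpha=1/3$ (Corollary 2), but not the conjecture. Complete proofs are in the Supplemental Material (SM).

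## II. Background on Representation Theory of SU($d$)

Let $V=\mathbb C^d$ with $d\ge2$. Schur–Weyl duality gives

$$V^{\otimes n}=\bigoplus_\lambda W_\lambda\otimes S^\lambda,$$

where $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows. We call an operator *symmetric* if it commutes with all permutations of the qudits. A symmetric operator acts on each SU($d$) irrep $W_\lambda$, and every operator on $W_\lambda$ arises in this way. An operator is *$k$-local* if it is a sum of terms acting on at most $k$ qudits each. We write

$$E_{ab}=\sum_{i=1}^n|a\rangle\langle b|_i,\qquad N_a=E_{aa}.$$

The Schur basis of $W_\lambda$ is the orthonormal Gelfand–Tsetlin basis $\{|\Lambda\rangle\}$. A *pattern* $\Lambda$ is a sequence of partitions $\mu^{(1)},\dots,\mu^{(d)}=\lambda$, called its rows. Row $r$ has $r$ entries, possibly zero, and

$$\mu^{(r+1)}_i\ge\mu^{(r)}_i\ge\mu^{(r+1)}_{i+1}.$$

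The *weight* of $\Lambda$ lists the eigenvalues $|\mu^{(a)}|-|\mu^{(a-1)}|$ of the $N_a$. We use three standard facts [15, 16].

**(F1)** Exactly one pattern has weight $\lambda$. Its basis vector is the highest weight state $|v_\lambda\rangle$.

**(F2)** With the usual phases, $\langle\Lambda'|E_{r,r+1}|\Lambda\rangle$ is positive if the pattern $\Lambda'$ is obtained by adding one box to row $r$ of $\Lambda$. It is zero otherwise.

**(F3)** For $r\le d$ and $j\ge1$, the Harish-Chandra isomorphism gives a central element $C_{r,j}$ of the enveloping algebra $U(\mathfrak{gl}_r)$ with

$$C_{r,j}|\Lambda\rangle=\sum_{i=1}^r\big(\mu^{(r)}_i-i\big)^j\,|\Lambda\rangle. \tag{1}$$

It has degree $j$ and leading term $\sum E_{a_1a_2}E_{a_2a_3}\cdots E_{a_ja_1}$, with all indices at most $r$. In particular it is $j$-local.

**Definition 1.** The *$k$-label* of a pattern is the list of its eigenvalues under $C_{r,j}$ for $r\le d$ and $j\le k$.

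Labels can also be read from contents, where the content $c(x)$ of a box is its column index minus its row index. For a polynomial $p$, put $\nabla p(y)=p(y)-p(y-1)$. Telescoping gives

$$\sum_{i=1}^r\big[p(\mu_i-i)-p(-i)\big]=\sum_{x\in\mu}\nabla p(c(x)). \tag{2}$$

Thus the eigenvalues of $C_{r,1},\dots,C_{r,k}$ carry the same information as the content power sums of $\mu^{(r)}$ of degrees $0,\dots,k-1$.

## III. SU($d$) Convolutional Quantum Alternating Ansätze with $k$-Local Mixers

Let $\mathcal M_k$ be the space of all $k$-local symmetric Hamiltonians on $V^{\otimes n}$ that are diagonal in the Schur basis of every sector. The mixers of [1] belong to $\mathcal M_{2(d-1)}$. For a symmetric Hamiltonian $H_P$, the *$k$-local ansatz* consists of the finite products

$$\cdots\exp(-iH_M)\exp(-i\gamma H_P)\exp(-iH_M')\exp(-i\gamma'H_P)\cdots \tag{3}$$

with $H_M,H'_M,\ldots\in\mathcal M_k$ and real $\gamma,\gamma',\dots$. It is *universal on $W_\lambda$* if these products restrict to all of $\mathrm U(W_\lambda)$. As in [1], $H_P$ is *path-connected on $W_\lambda$* if the graph joining $\Lambda$ and $\Lambda'$ whenever $\langle\Lambda'|H_P|\Lambda\rangle\ne0$ is connected.

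A lower bound must account for mixers that are not presented as products of Casimir operators. Our first step shows that they give no additional resolution.

**Lemma 1.** *Two patterns of $W_\lambda$ have the same eigenvalue under every element of $\mathcal M_k$ if and only if they have the same $k$-label.*

The method of [1] takes products of all labeling operators in order to separate transition frequencies, which doubles the locality. We show that only the products $N_aN_b$ are needed for this purpose. They isolate the transitions out of the highest weight state, and these transitions generate the rest.

**Theorem 1.** *Let $k\ge2$. The $k$-local ansatz is universal on $W_\lambda$ for every path-connected $H_P$ if and only if the patterns of $W_\lambda$ have distinct $k$-labels.*

*If a set $\Phi$ of at least two patterns shares one $k$-label, then some path-connected $H_P$ has a unique ground state in $W_\lambda$ with the following property. At every depth, its fidelity with the output of the ansatz is at most $1/|\Phi|$ for every Schur basis input, and is zero for the input $|v_\lambda\rangle$.*

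**Definition 2.** Let $\kappa_d(\lambda)$ be the least $k\ge2$ for which the $k$-local ansatz is universal on $W_\lambda$ for every path-connected $H_P$. Let $\kappa_d$ be its supremum over all $n$ and $\lambda$.

We omit $k=1$ because one-body mixers and a one-body $H_P$ generate only collective rotations.

## IV. Correspondence between Casimir Labels and Equal Sums of Like Powers

A *PTE solution* of degree $k$ and size $s$ is a pair of different integer multisets with

$$a_1^j+\cdots+a_s^j=b_1^j+\cdots+b_s^j\qquad(1\le j\le k). \tag{4}$$

Integer translations and nonzero dilations preserve solutions. We call a solution *interlacing* if it can be ordered so that

$$\min(a_i,b_i)>\max(a_{i+1},b_{i+1})\qquad(1\le i<s). \tag{5}$$

Let $P(k)$ be the least size of a solution of degree $k$. Define $P_{\rm dist}(k)$ in the same way for solutions whose $2s$ entries are distinct, and $P_{\rm int}(k)$ for interlacing solutions. The classical bounds for $P(k)$ [10] extend to both variants (SM, Lemma III.1):

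$$k+1\le P(k)\le P_{\rm dist}(k)\le P_{\rm int}(k)\le \tfrac12k(k+1)+1. \tag{6}$$

A solution of size $k+1$ is called *ideal*.

As an example, take $n=8$, $d=4$ and $\lambda=(4,3,1,0)$. Consider the two patterns with first row $(3)$, second row $(3,1)$, and third row either $(3,3,0)$ or $(4,1,1)$. The shifted entries in Eq. (1) are $(2,1,-3)$ and $(3,-1,-2)$. Both triples have sum $0$ and sum of squares $14$, so no 2-local mixer distinguishes these states.

### A. Optimal Locality at Fixed Qudit Dimension

In general, the first row in which two equally labeled patterns differ gives an interlacing solution. Conversely, every interlacing solution of size below $d$ can be placed in a pair of patterns.

**Theorem 2.** *For $k\ge2$,*

$$\kappa_d\le k\quad\Longleftrightarrow\quad d\le P_{\rm int}(k).$$

*If $d>P_{\rm int}(k)$, then for every sufficiently large $n$ some sector has $\kappa_d(\lambda)>k$. For $d\ge3$,*

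$$\frac{\sqrt{8d-7}-1}{2}\le\kappa_d\le d-1.$$

*For $d\ge4$, the upper bound is attained if and only if an ideal solution of size $d-1$ with distinct entries exists. In particular, $\kappa_d=d-1$ for $3\le d\le11$ and for $d=13$.*

The first undecided value is $\kappa_{12}\in\{10,11\}$. It depends on ideal solutions of size 11, which extensive searches have not found [11].

### B. Local Problem Hamiltonians

The Hamiltonian constructed for Theorem 1 may couple many qudits at once. The next result locates the threshold at which the obstruction appears for local Hamiltonians.

**Theorem 3.** *Let $k\ge2$ and $t=P_{\rm dist}(k-1)$, so that $k\le t\le\frac12k(k-1)+1$.*

*(a) If $m<t$, then for all $n,d,\lambda$ the $k$-local ansatz is universal on $W_\lambda$ for every $m$-local path-connected $H_P$.*

*(b) For $d=2t+2$ and infinitely many $n$, there are a sector $W_\lambda$ and a $(t+2)$-local path-connected $H_P$ for which the $k$-local ansatz is not universal. In the same sector, some $2t$-local path-connected $H_P$ has a ground space orthogonal to every state that the ansatz reaches from $|v_\lambda\rangle$.*

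For $m$-local path-connected problems, locality $m+1$ is therefore always enough. For example, two-body problems need only 3-local mixers, whatever the value of $d$. Conversely, mixers that work for all such $m$-local problems must have $k^2>2m-6$.

### C. Scaling with the Number of Qudits

We now fix an irrep. Let $\ell$ be the number of nonzero parts of $\lambda$, and put

$$h=\lambda_1+\ell-1,\qquad q=\#\{i<d:\lambda_i>\lambda_{i+1}\}.$$

**Theorem 4.** *Every sector satisfies*

$$\kappa_d(\lambda)\le1+\min\{3\sqrt h,\ 27n^{1/3}\}.$$

*If $q\ge2$, then for every $k\ge1$ some $k$-label is shared by at least $2^qh^{-k(k+1)/2}$ patterns. Hence*

$$\kappa_d(\lambda)\ge\sqrt{2q/\log_2h}-1.$$

The lower bound counts ways of removing corners from $\lambda$, in the spirit of the eigenvalue count in [13]. The bound $3\sqrt h$ uses the polynomial method of Borwein, Erdélyi and Kós [14]. For long, thin diagrams that method gives only $O(\sqrt n)$. We reach $n^{1/3}$ by using the fact that a diagram with $n$ boxes has few long rows and columns.

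**Corollary 1.** *There are absolute constants $c,C>0$ with the following properties. For $d\ge3$, the staircase $\lambda=(d-1,\dots,1,0)$ satisfies*

$$c\,n^{1/4}/\sqrt{\log n}\le\kappa_d(\lambda)\le C\,n^{1/4}.$$

*For a fraction $1-o(1)$ of all partitions $\lambda$ of $n$, and every $d\ge\ell$,*

$$c\,n^{1/4}/\sqrt{\log n}\le\kappa_d(\lambda)\le C\,n^{1/4}\sqrt{\log n}.$$

In these sectors, mixers of locality at most a small constant times $n^{1/4}/\sqrt{\log n}$ fail badly. By Theorems 1 and 4, some path-connected problem then limits the ground state fidelity to $2^{-\Omega(\sqrt n)}$ for every Schur basis input and every depth.

The upper bound also applies to the symmetric group itself. Let $T_j\in\mathbb C[S_n]$ be the sum of all $j$-cycles. Following [12], let $k_*(n)$ be the least $k$ for which $T_2,\dots,T_k$ generate the center of $\mathbb C[S_n]$ as a unital algebra.

**Corollary 2.** *For $n\ge2$, $k_*(n)\le1+27n^{1/3}$.*

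## Discussion

The two sides of Schur–Weyl duality place different demands on diagonal mixers. A step in the branching of $S_n$ adds one box, and a 2-local YJM-element identifies it. A step in the branching of $\mathrm U(d)$ adds a horizontal strip, of which a $k$-local mixer detects only $k$ content moments. This is why the constant locality of $S_n$-CQA has no counterpart for SU($d$)-CQA, unless the locality of $H_P$ is also bounded.

### Open Problems

(a) We have not determined the growth of $\kappa_d$ between $\sqrt d$ and $d$. By Theorem 2, this is now a purely Diophantine question. (b) Is $\kappa_d(\lambda)=O(n^{1/4})$ for every diagram? By Lemma V.2 of the SM, two equally labeled patterns yield a PTE solution of size $O(\sqrt n)$. A negative answer would thus imply $\liminf P(k)/k^2=0$, a long-sought improvement [10]. (c) Can commuting mixers of smaller locality give the same guarantee in a different basis?

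---

# Supplemental Material

## I. More Facts about Casimir Labels

**Lemma I.1.** *Suppose two different patterns of $W_\lambda$ have the same $k$-label, with $k\ge1$. Let $r$ be the least index at which their rows differ, and call these rows $\mu$ and $\mu'$.*

*(a) The numbers $a_i=\mu_i-i$ and $b_i=\mu'_i-i$ form an interlacing solution of degree $k$ and size $r\le d-1$.*

*(b) The contents of $\mu\setminus\mu'$ and of $\mu'\setminus\mu$ form a solution of degree $k-1$ with distinct entries. In particular, $k<n$.*

*Proof.* Equation (1) gives Eq. (4) and shows that $r\ge2$. The common row $\nu$ of index $r-1$ satisfies

$$\min(\mu_i,\mu_i')\ge\nu_i\ge\max(\mu_{i+1},\mu'_{i+1}),$$

which gives Eq. (5).

By Eq. (2), the two content multisets in (b) have equal power sums of degrees $0,\dots,k-1$. The contents contributed by the $i$th parts are the integers in $(\min(a_i,b_i),\max(a_i,b_i)]$. These intervals are disjoint by Eq. (5).

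By Newton's identities, different multisets of size $s$ cannot have equal power sums up to degree $s$. Hence $k\le|\mu\setminus\mu'|$. The two diagrams share their first box, so $k<n$. ∎

**Lemma I.2.** *For $m\le n$, the action $\pi$ on $V^{\otimes n}$ maps the elements of $U(\mathfrak{sl}_d)$ of degree at most $m$ bijectively onto the $m$-local symmetric operators.*

*Proof.* Choose a basis $\{\sigma_\alpha\}$ of $\mathfrak{sl}_d$. The tensor products of $I$ and the $\sigma_\alpha$ with at most $m$ nonidentity factors form a basis of the $m$-local operators. Their $S_n$-orbit sums form a basis of the symmetric ones, indexed by multisets $\{\alpha_1,\dots,\alpha_j\}$ with $j\le m$.

The operator $\pi(\sigma_{\alpha_1}\cdots\sigma_{\alpha_j})$ is a positive multiple of the corresponding orbit sum plus a $(j-1)$-local symmetric operator. The Poincaré–Birkhoff–Witt theorem completes the proof. ∎

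For a $d\times d$ matrix $X$, let $X_r$ be its upper left $r\times r$ corner, padded with zeros when necessary. The next argument uses the Hessenberg normal form of Kostant and Wallach [17].

**Lemma I.3.** *Let $f$ be a polynomial on traceless complex matrices such that $f(e^{tX_r}Xe^{-tX_r})=f(X)$ for all $X$, all $t$ and all $r<d$. Then $f$ is a polynomial in the functions $\operatorname{tr}X_r^j$ with $j\le r\le d$.*

*Proof.* Call $X$ generic if, for each $r<d$, the eigenvalues of $X_r$ are linearly independent over $\mathbb Q$ and none is an eigenvalue of $X_{r+1}$. This excludes countably many proper algebraic subsets, so generic matrices are dense.

For generic $X$, the centralizer $G_r$ of $X_r$ in $\mathrm{GL}_r$ is a torus, in which $\{e^{tX_r}\}$ is Zariski dense. Hence $f(gXg^{-1})=f(X)$ for $g\in G_r$. Such a conjugation fixes $X_r$ and preserves every characteristic polynomial $\chi_j(x)=\det(x-X_j)$. It therefore preserves genericity.

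Call a matrix *unit Hessenberg* if it has ones on the subdiagonal and zeros below it. Suppose $X_r$ has this form, which is automatic for $r=1$. Then the row vector $e_r^T$ is cyclic for $X_r$. So is $y=(X_{r+1,1},\dots,X_{r+1,r})$. Otherwise $y\xi=0$ for some eigenvector $\xi$ of $X_r$, and $(\xi,0)$ would be an eigenvector of $X_{r+1}$ with the same eigenvalue.

In an eigenbasis of $X_r$, the cyclic rows are those with no zero coordinate, so $G_r$ acts transitively on them. A conjugation thus turns $y$ into $e_r^T$ and makes $X_{r+1}$ unit Hessenberg.

By induction, $f(X)=f(Y)$ for a unit Hessenberg matrix $Y$ with the same $\chi_1,\dots,\chi_d$. Expanding along the last column, with $\chi_0=1$, gives

$$\chi_r=x\chi_{r-1}-\sum_{i=1}^rY_{ir}\chi_{i-1}.$$

Since the $\chi_i$ are monic, each $Y_{ir}$ is a fixed polynomial in their coefficients, and hence in the traces $\operatorname{tr}X_s^j$ with $j\le s\le d$. The resulting formula for $f$ extends to all $X$ by density. ∎

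**Proof of Lemma 1.** One direction holds because $C_{r,j}\in\mathcal M_k$ for $j\le k$. For the other, Lemma I.1 lets us assume $k<n$. We show that every $D\in\mathcal M_k$ is then a polynomial in the $C_{r,j}$ with $j\le k$.

We have $U(\mathfrak{gl}_d)=U(\mathfrak{sl}_d)[z]$, where $z=\sum_aE_{aa}$ acts as $n$. Substituting $z=n$, we regard the $C_{r,j}$ as commuting elements of $U(\mathfrak{sl}_d)$. The degree $j$ symbol of $C_{r,j}$ is the function $\operatorname{tr}X_r^j$ on traceless matrices.

By Lemma I.2, $D=\pi(u)$ for some $u$ of degree $m\le k$. The commutator $[u,C_{r,2}]$ has degree at most $k+1\le n$. It acts as zero because both operators are diagonal, so it vanishes by Lemma I.2.

The symbol $f$ of $u$ therefore Poisson-commutes with $\operatorname{tr}X_r^2$. Since

$$\{X_{ab},\operatorname{tr}X_r^2\}=2[X,X_r]_{ab},$$

and $X_r$ is constant along this flow, $f$ satisfies the hypothesis of Lemma I.3.

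As $f$ is homogeneous of degree $m$, it is a combination of monomials $\prod_i\operatorname{tr}X_{r_i}^{j_i}$ with $\sum_ij_i=m$. Subtract the same combination of the $\prod_iC_{r_i,j_i}$ from $u$. The difference has smaller degree and still commutes with every $C_{r,2}$. Induction on the degree finishes the proof. ∎

## II. Proof of the Universality Criterion

The first step below adapts the use of second-order products in [1, SM, Lemma II.6].

**Lemma II.1.** *Let $k\ge2$. If $\mathcal M_k$ and $H_P$ have no common nonzero proper invariant subspace in $W_\lambda$, then the $k$-local ansatz is universal on $W_\lambda$.*

*Proof.* Let $\mathfrak g$ be the complex Lie algebra that they generate on $W_\lambda$. It is closed under adjoints and contains $I$, $N_a$ and $N_aN_b$. Let $\Pi_w$ project onto the weight $w$.

For weights $w\ne w'$, put $\delta=w'-w$. The commuting maps $\operatorname{ad}N_a$ and $\operatorname{ad}(N_aN_b)$ multiply a block $\Pi_{w'}A\Pi_w$ by

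$$\delta_a\qquad\text{and}\qquad\delta_aw_b+\delta_bw_a+\delta_a\delta_b.$$

These numbers determine $(w,w')$. Indeed, for an index $a$ with $\delta_a\ne0$, the case $b=a$ gives $w_a$, and the other cases give each $w_b$. Since $\mathfrak g$ is invariant under these diagonalizable maps,

$$\Pi_{w'}A\Pi_w\in\mathfrak g\qquad(A\in\mathfrak g,\ w\ne w').$$

Write $v=v_\lambda$ and $U=\{u\perp v:|u\rangle\langle v|\in\mathfrak g\}$. By (F1), $\Pi_\lambda=|v\rangle\langle v|$. Taking $w=\lambda$ and summing over $w'$ shows that $Av\in\mathbb Cv\oplus U$ for every $A\in\mathfrak g$. For $u\in U$, apply this to the element $[A,|u\rangle\langle v|]$ of $\mathfrak g$. We obtain

$$Au-\langle v|A|v\rangle u\in\mathbb Cv\oplus U.$$

Hence $\mathbb Cv\oplus U$ is invariant and equals $W_\lambda$.

The operators $|u\rangle\langle v|$ with $u\perp v$, their adjoints and $I$ generate $\mathfrak{gl}(W_\lambda)$. The real Lie algebra generated by $i\mathcal M_k$ and $iH_P$ is thus $\mathfrak u(W_\lambda)$. One-parameter subgroups whose generators generate the Lie algebra of a connected Lie group generate that group [18]. ∎

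**Proof of Theorem 1.** If the $k$-labels are distinct, every $\mathcal M_k$-invariant subspace is spanned by basis vectors. A path-connected $H_P$ preserves no nonzero proper subspace of that form, so Lemma II.1 applies.

Now suppose $\Phi=\{\Lambda_1,\dots,\Lambda_{|\Phi|}\}$ shares a $k$-label, with $|\Phi|\ge2$. Define

$$|u\rangle=\frac1{\sqrt{|\Phi|}}\sum_je^{2\pi ij/|\Phi|}|\Lambda_j\rangle,\qquad|s\rangle=\sum_{\text{all }\Lambda}|\Lambda\rangle,\qquad H_P=|s\rangle\langle s|-|u\rangle\langle u|.$$

Every matrix element of $H_P$ has modulus at least $1/2$, so $H_P$ is path-connected. Since $u\perp s$, its unique ground state is $u$. By Lemma 1, $u$ is also an eigenvector of every mixer. The ansatz therefore conserves $|\langle u|\psi\rangle|^2$ and is not universal.

This conserved quantity is at most $1/|\Phi|$ for a basis state. The patterns in $\Phi$ have a common weight, which differs from $\lambda$ by (F1). Hence $\langle u|v_\lambda\rangle=0$. ∎

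## III. Proof of the Optimal Locality at Fixed Dimension

**Lemma III.1.** *Equation (6) holds, and every ideal solution with distinct entries is interlacing.*

*Proof.* Newton's identities give $P(k)\ge k+1$. Deleting the common entries of an interlacing solution leaves a solution with distinct entries. This gives the middle inequalities.

For the last inequality we adapt the classical pigeonhole argument [10]. Put $s=\frac12k(k+1)+1$ and choose an integer $a_i$ in $((s-i)M,(s-i+1)M]$ for each $i\le s$. There are $M^s$ choices, but at most

$$\prod_{j=1}^ks(sM)^j=O_k(M^{s-1})$$

lists of power sums. For large $M$, two choices have the same list, and they satisfy Eq. (5).

For an ideal solution, $\prod_i(x-a_i)$ and $\prod_i(x-b_i)$ differ by a constant, so they have the same derivative. Order each side decreasingly. If the entries are distinct, Rolle's theorem places the $i$th largest root of that derivative in both $(a_{i+1},a_i)$ and $(b_{i+1},b_i)$. This gives Eq. (5). ∎

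We use the following patterns here and in Section V. Suppose $\lambda_i\ge\mu_i\ge\lambda_{i+1}$ for $1\le i<d$. Let $\Lambda[\mu]$ have row $d-1$ equal to $\mu$, and row $r$ equal to $(\lambda_2,\dots,\lambda_{r+1})$ for $r\le d-2$. This is a pattern of $W_\lambda$, because $\mu_i\ge\lambda_{i+1}\ge\mu_{i+1}$. Only row $d-1$ depends on $\mu$.

**Proof of Theorem 2.** If $d\le P_{\rm int}(k)$, Lemma I.1(a) shows that the $k$-labels are distinct in every sector. Theorem 1 gives $\kappa_d\le k$.

Otherwise take an interlacing solution of degree $k$ and size at most $d-1$. Append smaller common entries until its size is $d-1$, and translate it so that all entries are nonnegative. Put $\mu_i=a_i+i$ and $\mu'_i=b_i+i$, and choose

$$\lambda_1\ge\max(\mu_1,\mu_1'),\qquad\lambda_i=\max(\mu_i,\mu_i')\quad(2\le i<d),\qquad\lambda_d=0.$$

Equation (5) gives $\lambda_{i+1}\le\min(\mu_i,\mu'_i)$. Thus $\Lambda[\mu]$ and $\Lambda[\mu']$ are different patterns with the same $k$-label, and $\kappa_d(\lambda)>k$. Varying $\lambda_1$ covers all sufficiently large $n$.

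The two bounds on $\kappa_d$ follow from Eq. (6), and they give $\kappa_3=2$. For $d\ge4$, we have $\kappa_d=d-1$ exactly when $P_{\rm int}(d-2)=d-1$. By Lemma III.1, this is equivalent to $P_{\rm dist}(d-2)=d-1$.

The following known ideal solutions [10, 11] have distinct entries and give the stated values.

| Size | $\{a_i\}$ | $\{b_i\}$ |
|---|---|---|
| 3 | $\{-3,1,2\}$ | $\{-a_i\}$ |
| 4 | $\pm\{3,11\}$ | $\pm\{7,9\}$ |
| 5 | $\{-8,-7,1,5,9\}$ | $\{-a_i\}$ |
| 6 | $\pm\{4,9,13\}$ | $\pm\{1,11,12\}$ |
| 7 | $\{-51,-33,-24,7,13,38,50\}$ | $\{-a_i\}$ |
| 8 | $\pm\{2,16,21,25\}$ | $\pm\{5,14,23,24\}$ |
| 9 | $\{-98,-82,-58,-34,13,16,69,75,99\}$ | $\{-a_i\}$ |
| 10 | $\pm\{99,100,188,301,313\}$ | $\pm\{71,131,180,307,308\}$ |
| 12 | $\pm\{22,61,86,127,140,151\}$ | $\pm\{35,47,94,121,146,148\}$ |

This completes the proof. ∎

## IV. Proofs for Local Problem Hamiltonians

**Proof of Theorem 3(a).** For $a<b$, the operator $E_{ab}$ is an iterated commutator in which each of $E_{a,a+1},\dots,E_{b-1,b}$ occurs once. By (F2) and its adjoint, every $E_{ab}$ changes each row of a pattern by at most one box. By Lemma I.2, $H_P$ is a polynomial of degree at most $m$ in these operators. It therefore changes each row by at most $m$ boxes.

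Fix $\Lambda$. Any two patterns occurring in $H_P|\Lambda\rangle$ differ by at most $2m$ boxes in each row. If two of them had the same $k$-label, Lemma I.1(b) would give $t\le m$. Their labels are therefore distinct.

Let $\mathcal A$ be the associative algebra generated by $\mathcal M_k$ and $H_P$ on $W_\lambda$. It is closed under adjoints and contains the projector onto each $k$-label. By (F1) it contains $|v_\lambda\rangle\langle v_\lambda|$.

Suppose $|\Lambda\rangle\langle\Lambda|\in\mathcal A$ and $\langle\Lambda'|H_P|\Lambda\rangle\ne0$. If $\Pi$ projects onto the label of $\Lambda'$, then $\Pi H_P|\Lambda\rangle\langle\Lambda|$ is a nonzero multiple of $|\Lambda'\rangle\langle\Lambda|$. So $\mathcal A$ contains this matrix unit, its adjoint and $|\Lambda'\rangle\langle\Lambda'|$. Path-connectedness gives $\mathcal A=\operatorname{End}(W_\lambda)$, and Lemma II.1 applies. ∎

**Proof of Theorem 3(b).** *The sector.* Take a solution of degree $k-1$ and size $t$ with distinct positive entries. List all its entries as $z_1>\cdots>z_{2t}$. Put $\tau=2t^2$, $d=2t+2$ and

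$$\lambda_i=\tau z_i+i\quad(i\le2t),\qquad\lambda_{2t+1}=\lambda_{2t+2}=0.$$

The nonzero parts are strictly decreasing, and the last box of the $i$th part has content $\tau z_i$. Translating the solution gives infinitely many $n$.

Put $\nu_i=\lambda_i-1$ for $i\le2t$. For $J\subseteq\{1,\dots,2t\}$, define a pattern $\Lambda_J$ as follows. Its row $d-1$ is $\lambda$ with one box removed from each part indexed by $J$. Its row $r\le d-2$ is $(\nu_1,\dots,\nu_r)$. By Eq. (2), the two sides of the solution give two patterns $\Lambda_J$ with $|J|=t$ and the same $k$-label. Let $\Phi$ be the set of all patterns with that label, and let $w$ be their weight.

*Every member of $\Phi$ is some $\Lambda_J$ with $|J|=t$.* Its row $d-2$ has entries $\lambda_i-e_i$, where $e_i\ge0$ and $\sum_ie_i=2t$. Since $k\ge2$, the removed boxes have the same content sum as $\lambda\setminus\nu$:

$$\tau\sum_ie_iz_i-\sum_i\binom{e_i}2=\tau\sum_iz_i.$$

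Thus $\tau$ divides $\sum_i\binom{e_i}2$, which is at most $\binom{2t}2<\tau$. The sum vanishes, so every $e_i=1$ and row $d-2$ is $\nu$. Each earlier row is contained in the corresponding truncation of $\nu$ and has the same size, so it equals that truncation. Row $d-1$ lies between $\nu$ and $\lambda$ and has $n-t$ boxes. This proves the claim.

*The Hamiltonian.* Let $A=E_{d-1,d}^{\,t}$. By (F2), $A$ sends every pattern in $\Phi$ to a positive multiple of $|\Lambda_\emptyset\rangle$. Hence

$$\mathcal D=\operatorname{span}\Phi\cap\ker A$$

has dimension $|\Phi|-1\ge1$.

Let $G$ be a generic real combination of the operators $N_a-w_a$. On $W_\lambda$ it vanishes exactly on the patterns of weight $w$. Let $Q$ be a generic real combination of the $C_{r,j}$ with $j\le k$, each shifted by its value on $\Phi$. It vanishes exactly on $\Phi$. Finally, put

$$B=\sum_{r<d}(E_{r,r+1}+E_{r+1,r}).$$

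By (F2), $B$ has nonnegative entries and joins only patterns of different weights. It is path-connected, because a component of its graph spans a $\mathfrak{gl}_d$-invariant subspace. Define

$$H_0=\alpha_1GBG+\alpha_2GB^2G+\alpha_3(GBQ+QBG)+\alpha_4(GA+A^\dagger G).$$

Choose the real $\alpha_i$ generically, so that a matrix element of $H_0$ is nonzero whenever it is nonzero in one of the four terms. The locality of $H_0$ is at most $\max(4,k+2,t+1)\le t+2$.

*Path-connectedness.* There are three kinds of patterns to connect.

1. A path in the graph of $B$ never visits weight $w$ twice in succession. The terms $GBG$ and $GB^2G$ therefore connect all patterns whose weight is not $w$.
2. The third term joins each pattern of weight $w$ outside $\Phi$ to its $B$-neighbors.
3. The fourth term joins each pattern of $\Phi$ to $\Lambda_\emptyset$, whose weight is not $w$.

*Failure of the ansatz.* The operators $G$, $Q$ and $A$ annihilate $\mathcal D$, and hence so does $H_0$. By Lemma 1, every mixer acts as a scalar on $\operatorname{span}\Phi$. The ansatz with $H_P=H_0$ therefore preserves $\mathcal D$ and is not universal.

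For the last assertion, take

$$H_P=H_0+\beta(Q^2+A^\dagger A).$$

This Hamiltonian is $2t$-local, and the operator in parentheses is positive semidefinite with kernel $\mathcal D$. For all large $\beta$, $H_P$ is path-connected, vanishes on $\mathcal D$, and is positive definite on $\mathcal D^\perp$. Its ground space is thus $\mathcal D$. The ansatz preserves $\mathcal D^\perp$, which contains $|v_\lambda\rangle$. ∎

## V. Proof of the Scaling with the Number of Qudits

For a finitely supported function $\varepsilon:\mathbb Z\to\{0,\pm1\}$, write $\|\varepsilon\|=\sum_x|x\,\varepsilon(x)|$. Part (a) of the next lemma is the bound of [14], up to its constant. We include its proof because part (b) builds on the same polynomial.

**Lemma V.1.** *Suppose $\varepsilon\ne0$ and $\sum_x\varepsilon(x)p(x)=0$ for every polynomial $p$ of degree at most $k$, where $k\ge0$.*

*(a) If the support lies in an interval of integer length $L$, then $k<3\sqrt L$.*

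*(b) $k\le21\,\|\varepsilon\|^{1/3}$.*

*Proof.* The support has at least two points. For an integer $L\ge1$, let $N=\lceil\frac32\sqrt L\rceil$ and define

$$F_L(L\sin^2\theta)=\left(\frac{\sin N\theta}{N\sin\theta}\right)^4.$$

Then $F_L$ is a polynomial of degree $2(N-1)<3\sqrt L$, with $F_L(0)=1$. For $0<y\le L$ we have $0\le F_L(y)\le\min\{1,16/(81y^2)\}$. Consequently

$$\sum_{y=1}^LF_L(y)<\frac12,\qquad|F_L(y)|\le(4y/L)^{3\sqrt L}\quad(y\ge L). \tag{S1}$$

The second estimate is Chebyshev's growth bound: a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $(2z)^D$ at $z\ge1$.

(a) Let $x_0$ be the largest point of the support. By Eq. (S1), $\sum_x\varepsilon(x)F_L(x_0-x)\ne0$. Hence $k<\deg F_L$.

(b) Let $R$ be the largest value of $|x|$ on the support. After a reflection, we may assume $\varepsilon(R)\ne0$. Call a support point *outer* if $|x|\ge R/2$, and let $M$ be the number of outer points. Then

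$$R\le\|\varepsilon\|,\qquad MR\le2\|\varepsilon\|.$$

If $M^2\ge R/2$, then $\|\varepsilon\|\ge(R/2)^{3/2}$, and part (a) gives $k<3\sqrt{2R}\le6\|\varepsilon\|^{1/3}$.

Otherwise put $L=M^2<R/2$. Then $M^3<\|\varepsilon\|$, so we are done unless $k\ge4M$. Assume this, and write $y=R-x$. Let $Y$ be the set of values of $y$ at the outer points with $y>L$. Consider

$$p(x)=F_L(y)\,\prod_{y'\in Y}\Big(1-\frac y{y'}\Big)\,\Big(\frac xR\Big)^{k-4M}.$$

Its degree is at most $3M+M+(k-4M)=k$, and $p(R)=1$. The remaining support points fall into three classes.

1. At points with $1\le y\le L$, the product and the last factor have modulus at most $1$. These points contribute less than $1/2$ in total.
2. At outer points with $y>L$, the polynomial vanishes.
3. There are at most $R$ points with $|x|<R/2$. Each has $L<y<3R/2$, so
$$|p(x)|\le(6R/L)^{3M}(3R/(2L))^M\,2^{4M-k}\le(12R/L)^{4M}2^{-k}.$$

Since $\sum_x\varepsilon(x)p(x)=0$, we obtain $1/2\le R(12R/M^2)^{4M}2^{-k}$. Equivalently,

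$$k\le\log_2(2R)+4M\log_2(12R/M^2).$$

The inequality $\log_2z\le1.6\,z^{1/3}$ holds for all $z>0$. Therefore

$$k\le1.6(2R)^{1/3}+6.4(12MR)^{1/3}\le\big(1.6\cdot2^{1/3}+6.4\cdot24^{1/3}\big)\|\varepsilon\|^{1/3}<21\|\varepsilon\|^{1/3}.\qquad∎$$

**Lemma V.2.** *Let $\mu\ne\mu'$ be partitions with at most $n$ boxes and at most $r$ parts. Suppose that $\sum_{i\le r}(\mu_i-i)^j=\sum_{i\le r}(\mu'_i-i)^j$ for $1\le j\le k$. Let $\varepsilon$ be the indicator function of $\{\mu_i-i\}_{i\le r}$ minus that of $\{\mu'_i-i\}_{i\le r}$. Then $\|\varepsilon\|\le2n$ and $k<27n^{1/3}$.*

*Proof.* Put $Z=\{\mu_i-i\}_{i\le r}$ and $Z_0=\{-1,\dots,-r\}$. The elements of $Z\setminus Z_0$ are nonnegative, and those of $Z_0\setminus Z$ are negative. Hence

$$|\mu|=\sum_{x\in Z}x-\sum_{x\in Z_0}x=\sum_{x\in Z\triangle Z_0}|x|.$$

The same holds for the set $Z'$ of $\mu'$. Since $Z\triangle Z'\subseteq(Z\triangle Z_0)\cup(Z'\triangle Z_0)$, we get $\|\varepsilon\|\le2n$. Lemma V.1(b) now gives $k\le21(2n)^{1/3}<27n^{1/3}$. ∎

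**Proof of Theorem 4.** The upper bound is immediate if $\kappa_d(\lambda)=2$. Otherwise put $k=\kappa_d(\lambda)-1$. By Theorem 1, two patterns share a $k$-label, and Lemma I.1 gives rows $\mu\ne\mu'$ contained in $\lambda$. Lemma V.2 gives $k<27n^{1/3}$. Both rows vanish beyond their $\ell$th parts, so the corresponding $\varepsilon$ is supported in $[-\ell,\lambda_1-1]$. Lemma V.1(a) gives $k<3\sqrt h$.

For the lower bound, choose any subset $J$ of the $q$ indices $i<d$ with $\lambda_i>\lambda_{i+1}$. Form $\mu$ from $(\lambda_1,\dots,\lambda_{d-1})$ by removing one box from each part indexed by $J$. This gives $2^q$ patterns $\Lambda[\mu]$. By Eq. (2), the $k$-label of such a pattern is determined by the integers

$$\sum_{i\in J}(\lambda_i-i+\ell-1)^j\qquad(0\le j<k).$$

Each base lies in $[0,h-1]$, and $h\ge2q-1\ge q+1$. The $j$th sum therefore takes at most $qh^j+1\le h^{j+1}$ values. So these patterns have at most $h^{k(k+1)/2}$ labels, which proves the multiplicity bound.

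At $k=\kappa_d(\lambda)$ all labels are distinct, so $k(k+1)\log_2h\ge2q$. The stated lower bound follows. ∎

**Proof of Corollary 1.** The staircase has $n=d(d-1)/2$, $q=d-1$ and $h=2d-3$.

For a uniformly random partition of $n$, the following hold with probability tending to one. The largest part and the number of parts are $O(\sqrt n\log n)$ [19], and the number of different part sizes is $(1+o(1))\sqrt{6n}/\pi$ [20]. For $d\ge\ell$, the latter number is $q$ or $q+1$. Both assertions now follow from Theorem 4. ∎

**Proof of Corollary 2.** The elements $T_2,\dots,T_k$ generate the center exactly when their eigenvalues distinguish the irreps of $S_n$. For fixed $n$, these eigenvalues determine, and are determined by, the content power sums of degrees $1,\dots,k-1$ [12].

Suppose two different partitions of $n$ agree in these sums. By Eq. (2) with $r=n$, they satisfy the hypothesis of Lemma V.2. Hence $k<27n^{1/3}$. ∎
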